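# Uniqueness of density power divergence and high-breakdown functionals at skewed distributions with polynomial tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Felipe et al. (2023) built estimators and Rao-type tests by fitting a normal model, through the density power divergence, to data that need not be normal. This fit solves a nonconvex problem, as do the minimum volume ellipsoid (MVE), the minimum covariance determinant (MCD) and S-estimators. Their asymptotic theory presupposes that the population problem has a single solution. We prove uniqueness for skewed distributions with polynomial tails, under a tail condition that does not depend on the dimension.

Let the density on $\mathbb R^m$ be $U^{-(m+\nu)}$ with $U$ convex, as for the skew-$t$ distribution with $\nu$ degrees of freedom. We show that the objective, maximized over location, is geodesically log-concave when $\nu>q+(1+\sqrt5)/2$. Here $q=0$ for the MVE, $q=1$ for the MCD and $q=3$ for the biweight. For the MVE this concavity fails at every exponent below $m$. For centrally symmetric distributions, the Gaussian fit has a single stationary point down to Cauchy tails. We also obtain the limit distributions of restricted estimators and of Rao-type statistics for composite hypotheses.

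## 1. Introduction

Consider a random sample $Y_1,\dots,Y_n$ from a distribution $P$ on $\mathbb R^m$ with density $f$. For a vector $\mu$, a positive definite matrix $\Sigma$ and a nonincreasing kernel $k$, put

$$
Q(y)=(y-\mu)^T\Sigma^{-1}(y-\mu),\qquad L(\mu,\Sigma)=\int k(Q)\,dP. \tag{1}
$$

Several robust procedures are governed by (1). Fix $0<\alpha<1$.

- The S-functional minimizes $\det\Sigma$ subject to $L\ge\alpha$ (Davies, 1987). Tukey's biweight corresponds to $k(s)=(1-s)_+^3$, and the MVE of Rousseeuw (1985) to $k=1_{[0,1)}$.
- The MCD functional is the mean and covariance of the portion of $P$ of mass $\alpha$ with the smallest covariance determinant. Its estimating equations involve $k(s)=(1-s)_+$.
- The minimum density power divergence (DPD) functional of Basu et al. (1998), with working density proportional to $k(Q)^{1/\tau}$, maximizes

$$
H(\mu,\Sigma)=(\det\Sigma)^{-\tau/2}\{L(\mu,\Sigma)-b\},\qquad 
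b=\frac{\tau}{1+\tau}\,\frac{\int k(|x|^2)^{1+1/\tau}dx}{\int k(|x|^2)^{1/\tau}dx}. \tag{2}
$$

Felipe et al. (2023) use (2) with $k(s)=e^{-\tau s/2}$, because the normal law has maximal Shannon entropy for a given mean and covariance. The same principle applied to the entropy of order $1+\tau$, which generates the DPD, gives $k(s)=(1-s)_+$ (see Johnson and Vignat, 2007).

The expectations in the appendix of Felipe et al. are computed under normality. For other distributions the estimating function need not be centred at the true mean and covariance, as $Y=\pm1$ with equal probabilities shows. The target of the estimator is then a maximizer of (2), and one has to know whether there is only one.

For monotone M-functionals, uniqueness follows from geodesic convexity of the loss (Dümbgen et al., 2015). The losses above are bounded, so that argument is not available. Davies (1987) and Butler et al. (1993) proved uniqueness at unimodal elliptical distributions. Tatsuoka and Tyler (2000) treated wider symmetric classes, and gave symmetric unimodal distributions whose MVE is not unique. The general limit theorems of Lopuhaä (1989) and Cator and Lopuhaä (2012) take uniqueness as a hypothesis.

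The closest results come from convex geometry. Cordero-Erausquin et al. (2004) proved that $L(0,\cdot)$ is geodesically log-concave when $k$ is Gaussian and $f$ is even and log-concave. Cordero-Erausquin and Rotem (2023) extended this to a large class of kernels, with the same assumption on $f$. The statement fails without symmetry (Nayar and Tkocz, 2013). For the Gaussian measure of a convex set, Paouris and Pathak (2026) and Ammari (2026) recovered it by maximizing over translations. In all these results $f$ is log-concave, and so has exponentially decaying tails.

Here we allow skewness and polynomial tails together. If $f^{-1/(m+\nu)}$ is convex, we obtain uniqueness in every dimension under the following conditions. For the S-, MVE and MCD functionals we also assume that the set where $f$ is maximal has probability less than $\alpha$.

| Functional | Kernel | Sufficient condition |
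|---|---|---|
| MVE | $1_{[0,1)}$ | $\nu\ge1.62$ |
| MCD, and DPD with the maximum entropy model | $(1-s)_+$ | $\nu\ge2.62$ |
| Biweight S-functional and DPD | $(1-s)_+^3$ | $\nu\ge4.62$ |
| Gaussian DPD | $e^{-\tau s/2}$ | $\nu\ge1$, $P$ centrally symmetric |

We start from the $L^2$ method of Cordero-Erausquin et al. (2004) and Cordero-Erausquin and Rotem (2023). That method applies a Poincaré inequality to each component of an auxiliary gradient $\nabla u$. With polynomial tails, the available energy drops from $|\nabla^2u|^2$ to $|\nabla^2u|^2-(\Delta u)^2/(m+\nu)$. When $m\gg\nu$, this leaves too little for a componentwise argument. The new step, Proposition 4, treats all components together through an elliptic system of Lamé type.

Section 2 proves the concavity theorem, and Section 3 deduces uniqueness. Section 4 treats restricted estimators and Rao-type tests. Section 5 gives examples and Section 6 the conclusions. The remaining proofs are in an Appendix.

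## 2. Geodesic concavity of the objective function

**Definition 1.** For $\nu>0$, let $\mathcal P_\nu$ be the class of distributions with density $f=U^{-N}$, where $N=m+\nu$ and $U:\mathbb R^m\to(0,\infty]$ is convex and lower semicontinuous (Borell, 1975). For $q>0$, let $\mathcal K_q$ be the class of kernels that vanish on $[1,\infty)$ and equal $\chi^q$ on $[0,1)$, with $\chi$ positive, concave, nonincreasing and $\chi(0)=1$.

The classes $\mathcal P_\nu$ are affine invariant, decrease with $\nu$, and contain all log-concave densities. The kernel $1_{[0,1)}$ belongs to every $\mathcal K_q$, so for it the condition $\nu>q+\varphi$ below reads $\nu>\varphi$. Throughout,

$$
\beta=\nu-q,\qquad \varphi=\frac{1+\sqrt5}{2},\qquad M(\Sigma)=\max_\mu L(\mu,\Sigma).
$$

Matrices carry the Frobenius norm. The geodesics are the curves $t\mapsto Re^{2tA}R^T$, with $R$ invertible and $A$ symmetric, and they have speed $|A|$.

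The sublevel sets of $U$ are convex and have finite volume, so $U(y)\ge c(1+|y|)$ for some $c>0$. Hence the projections of $P$ onto subspaces have uniformly bounded densities. If $s_1^2,\dots,s_m^2$ are the eigenvalues of $\Sigma$, it follows that

$$
L(\mu,\Sigma)\le C\prod_{i=1}^m\min(1,s_i). \tag{3}
$$

Also, $L$ is continuous, and $L\to0$ when $|\mu|\to\infty$ with $\Sigma$ bounded. These facts hold for the Gaussian kernel as well.

We first work with *regular pairs* $(k,f)$. This means that $U$ is finite and smooth with $\nabla^2U\succ0$, and that $\chi$ is smooth, positive and concave on $[0,1]$ with $\chi'<0$. Normalizing constants play no role, and we write $k(1)=\chi(1)^q$. On the closed unit ball $B$, with $s=|x|^2$, set

$$
V=-\log f,\qquad W=-\log k(s),\qquad w=-\frac{2k'(s)}{k(s)},\qquad \rho=\frac1{2k(s)}\int_s^1k .
$$

Let $E$ and $\operatorname{Var}$ refer to the probability on $B$ with density $k(|x|^2)f(x)/L(0,I)$. Define a measure $\sigma$ and a matrix $\Lambda$ by

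$$
\int h\,d\sigma=E[wh]+\frac{k(1)}{L(0,I)}\int_{\partial B}hf\,dS,\qquad \Lambda=\int xx^T\,d\sigma .
$$

For a vector field $X$, write $(\nabla X)_{ij}=\partial_jX_i$ and $\operatorname{div}_fX=\operatorname{div}X-\nabla V\cdot X$. Integration by parts gives

$$
E[\operatorname{div}_fX]=\int X\cdot x\,d\sigma,\qquad E[\rho\operatorname{div}_fX]=E[X\cdot x]. \tag{4}
$$

Given a vector $l$ and a symmetric matrix $A$, let $\mathcal L(t)=\log L(tl,e^{2tA})$. By (4),

$$
\mathcal L'(0)=\operatorname{tr}(A\Lambda)+l\cdot\int x\,d\sigma. \tag{5}
$$

We need two preliminary results.

**Proposition 2.** *Let $(k,f)$ be regular with $\beta\ge0$, and let $h$ and $X$ be smooth on $B$.*

*(a) If $E[X\cdot\nabla\psi]=\int h\psi\,d\sigma$ for all smooth $\psi$, then*

$$
\int h^2d\sigma\ \ge\ E|X|^2+E\left[\rho\left\{\operatorname{tr}\big((\nabla X)^2\big)-\frac{(\operatorname{div}X)^2}{m+\beta}\right\}\right].
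$$

*(b) If $\int h\,d\sigma=0$, then $\int h^2d\sigma\le E|\nabla h|^2$.*

*(c) If $\beta\ge1$, then $\operatorname{Var}h\le E[\rho|\nabla h|^2]$.*

**Proof.** See Appendix A. ∎

**Proposition 3.** *Let $(k,f)$ be regular with $\beta>0$ and $\int x\,d\sigma=0$. For vector fields $Z$ on $B$, put*

$$
\mathcal J(Z)=2\int Ax\cdot Z\,d\sigma-E|\nabla Z|^2+\frac{E\{\operatorname{div}Z-\operatorname{tr}(A\Lambda)\}^2}{m+\beta}.
$$

*Then $\mathcal L''(0)\le\sup_Z\mathcal J(Z)-\operatorname{tr}(A\Lambda A)$. If $A=0$ and $l\ne0$, then $\mathcal L''(0)<-w(0)\,|(I-\Lambda)l|^2$.*

**Proof.** See Appendix B. ∎

The next result is the central estimate.

**Proposition 4.** *Let $(k,f)$ be regular with $\beta>\varphi$ and $\int x\,d\sigma=0$. There is $c_0>0$, depending only on $m$ and $\beta$, such that for all $l$ and $A$,*

$$
\mathcal L''(0)\le-c_0\operatorname{tr}\{A\Lambda(I-\Lambda)A\}\le0 .
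$$

**Proof.** The functional $\mathcal J$ is unchanged when a constant is added to $Z$. Its quadratic part is negative definite in $\nabla Z$, because $(\operatorname{div}Z)^2\le m|\nabla Z|^2$. By Result 2 of the Appendix, it has a smooth maximizer $Z$. Put

$$
p=\frac{\operatorname{div}Z-\operatorname{tr}(A\Lambda)}{m+\beta},\qquad T=\nabla Z-pI .
$$

The Euler equation states that, for every smooth vector field $\psi$,

$$
E\langle T,\nabla\psi\rangle=\int Ax\cdot\psi\,d\sigma. \tag{6}
$$

Linear fields give $ET=A\Lambda$. Since $\operatorname{tr}T=\operatorname{tr}(A\Lambda)+\beta p$, we get $Ep=0$. Taking $\psi=Z$ gives

$$
\mathcal J(Z)=E|T|^2-E|\nabla Z-T|^2+(m+\beta)Ep^2=E|T|^2+\beta Ep^2 .
$$

By Proposition 3, therefore,

$$
\mathcal L''(0)\le-\mathcal D,\qquad \mathcal D=\operatorname{tr}(A\Lambda A)-E|T|^2-\beta Ep^2. \tag{7}
$$

By (6), the $i$th row $T_i$ of $T$ satisfies the hypothesis of Proposition 2(a) with $h=(Ax)_i$. Summing over $i$,

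$$
\operatorname{tr}(A\Lambda A)\ge E|T|^2+E[\rho\Gamma],\qquad 
\Gamma=\sum_i\left\{\operatorname{tr}\big((\nabla T_i)^2\big)-\frac{(\operatorname{div}T_i)^2}{m+\beta}\right\}. \tag{8}
$$

We bound $\Gamma$ pointwise. With $e_i$ the coordinate vectors, consider the symmetric matrices

$$
S_i=\nabla^2Z_i-e_i\nabla p^T-\nabla p\,e_i^T .
$$

They satisfy

$$
\nabla T_i=S_i+\nabla p\,e_i^T,\qquad \sum_iS_ie_i=\nabla\operatorname{div}Z-(m+1)\nabla p=(\beta-1)\nabla p .
$$

Consequently

$$
\sum_i\operatorname{tr}\big((\nabla T_i)^2\big)=\sum_i|S_i|^2+(2\beta-1)|\nabla p|^2 .
$$

Let $\varepsilon=\beta-\varphi$. Since $\operatorname{div}T_i=\operatorname{tr}S_i+\partial_ip$, Result 3 of the Appendix gives

$$
\frac{(\operatorname{div}T_i)^2}{m+\beta}\le\frac{m}{m+\varepsilon}|S_i|^2+\frac{(\partial_ip)^2}{\varphi}.
$$

Now use $1+1/\varphi=\varphi$ and $|\nabla T|^2\le2\sum_i|S_i|^2+2m|\nabla p|^2$. With $\delta=\varepsilon/\{2(m+\varepsilon)\}$, we obtain

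$$
\Gamma\ \ge\ \frac{\varepsilon}{m+\varepsilon}\sum_i|S_i|^2+(\beta+\varepsilon)|\nabla p|^2\ \ge\ \beta|\nabla p|^2+\delta|\nabla T|^2 .
$$

Insert this in (8), and apply Proposition 2(c) to $p$ and to each entry of $T$. This yields $\mathcal D\ge\delta\,E|T-ET|^2$. On the other hand,

$$
\operatorname{tr}\{A\Lambda(I-\Lambda)A\}=\mathcal D+E|T-ET|^2+\beta Ep^2,
$$

where $\beta Ep^2=\operatorname{Var}(\operatorname{tr}T)/\beta\le mE|T-ET|^2$. The left side thus lies between $0$ and $\{1+(m+1)/\delta\}\mathcal D$, and (7) completes the proof. ∎

For real $\lambda$, define

$$
F_\lambda(\mu,\Sigma)=\log L(\mu,\Sigma)-\tfrac\lambda2\log\det\Sigma .
$$

**Theorem 5.** *Let $P\in\mathcal P_\nu$ and $k\in\mathcal K_q$, with $\nu>q+\varphi$. Then:*

*(a) $\log M$ is concave along every geodesic.*

*(b) If $F_\lambda$ is finite and differentiable at a point and its gradient vanishes there, that point is a global maximizer of $F_\lambda$.*

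*(c) For $0<\lambda<1$, the function $F_\lambda$ has exactly one maximizer.*

**Proof.** *Step 1: location.* On the set where $k(Q)f>0$,

$$
\{k(Q)f\}^{-1/(N-q)}=\chi(Q)\,\{U/\chi(Q)\}^{N/(N-q)} .
$$

The right side is a convex function of $(U,\chi)$, increasing in $U$ and decreasing in $\chi$. It is therefore convex in $(y,\mu)$. By Result 1 of the Appendix, $L(\cdot,\Sigma)^{-1/\beta}$ is convex. Thus the maximizing locations form a convex set, and every stationary location with $L>0$ belongs to it.

*Step 2: concavity.* For a regular pair, Proposition 3 and affine invariance show that each maximizing location is nondegenerate. It is therefore unique, and it is smooth in $\Sigma$ by the implicit function theorem.

Move a given $\Sigma$ and its maximizing location to $(0,I)$. Then $\int x\,d\sigma=0$. The second derivative of $\log M(e^{2tA})$ at $0$ equals $\mathcal L''(0)$, with $l$ the velocity of the maximizing location. Proposition 4 now gives (a) for regular pairs.

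In general, take the infimal convolution of $U$ with $j|\cdot|$, mollify it symmetrically at scale $j^{-2}$, and add $j^{-1}(1+|y|^2)^{1/2}$. The resulting functions $U_j$ converge to $U$ pointwise and, for large $j$, are at least $c(1+|y|)$. Hence $U_j^{-N}\to f$ in $L^1$. Let $\chi_j$ be the $j$th Bernstein polynomial of the continuous extension of $\chi$ to $[0,1]$, plus $(2-s)/j$. These pairs are regular, and their objectives $L_j$ converge uniformly to $L$. This proves (a).

*Step 3: stationary points.* Let $\bar F(\Sigma)=\max_\mu F_\lambda(\mu,\Sigma)$. It is geodesically concave, because $\log\det$ is affine along geodesics. At a stationary point $(\mu,\Sigma)$, Step 1 shows that $F_\lambda(\mu,\cdot)$ touches $\bar F$ from below. Along any geodesic through $\Sigma$, the function $\bar F$ thus has nonnegative right derivative and nonpositive left derivative there. By concavity both vanish, which proves (b).

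*Step 4: uniqueness of the scatter matrix.* Let $0<\lambda<1$. A maximizer exists by (3). Let $\bar F_j$ correspond to the approximations of Step 2. By (5), its gradient in standardized coordinates is $\Lambda-\lambda I$. Wherever this gradient has norm at most $\delta_0=\frac12\min(\lambda,1-\lambda)$, Proposition 4 bounds the Hessian of $\bar F_j$ above by $-c_1$, with $c_1=c_0\lambda(1-\lambda)/4$.

Start the gradient ascent flow at a point where the gradient has norm $\delta_1\le\delta_0$. At time $t$ the norm is at most $\delta_1e^{-c_1t}$. The flow therefore converges, after travelling at most $\delta_1/c_1$, to a nondegenerate critical point. By concavity this is the unique maximizer $\Sigma_j$ of $\bar F_j$.

Let $\Sigma^*$ be any maximizer of $\bar F$. Maximize $\bar F_j-\operatorname{dist}(\cdot,\Sigma^*)^2$ over the closed unit geodesic ball around $\Sigma^*$. Since $\bar F_j\to\bar F$ locally uniformly, the maximizers converge to $\Sigma^*$, and the gradients of $\bar F_j$ at them tend to zero. Hence $\Sigma_j\to\Sigma^*$, and $\Sigma^*$ is unique.

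*Step 5: uniqueness of the location.* Suppose, after an affine map, that $\Sigma^*=I$ and that $l\neq0$ and $-l$ are both maximizing locations. Then so is $0$. Let $\mathcal C$ be the interior of $B\cap\operatorname{supp}P$. By the equality case in Result 1 and continuity, there is a vector $z$ such that

$$
\frac{\chi(|y\pm(z-l)|^2)}{\chi(|y|^2)}=\left\{\frac{U(y\pm z)}{U(y)}\right\}^{N/q},\qquad y\in\mathcal C,
$$

with all arguments of $\chi$ less than $1$. Average over the two signs. The left side gives at most $\chi(|y|^2+|z-l|^2)/\chi(|y|^2)\le1$, and the right side gives at least $1$. Since $N/q>1$, it follows that

$$
U(y\pm z)=U(y),\qquad \chi(|y|^2+|z-l|^2)=\chi(|y|^2),\qquad y\in\mathcal C .
$$

Suppose that $z\ne l$. By concavity, $\chi=1$ on $[0,|y|^2+|z-l|^2]$ for every $y\in\mathcal C$. Moreover $\mathcal C$ stays away from $\partial B$, so it is the whole interior of the support. We can then shrink $\Sigma^*$ slightly and keep $L=1$, which increases $F_\lambda$.

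Suppose that $z=l$. Then $f(y+sl)\ge f(y)$ for $y\in\mathcal C$ and $|s|\le1$. With $R=I+ll^T/|l|$ we get $L(0,R^2)\ge(\det R)L(0,I)$, so $F_\lambda$ increases by at least $(1-\lambda)\log\det R$. Both cases contradict maximality. ∎

**Remark 6.** The argument of Step 3 also applies when $\Sigma$ is restricted to a totally geodesic submanifold, such as the block diagonal or the spherical matrices. Every restricted stationary point of $F_\lambda$ is then a restricted global maximizer.

## 3. Uniqueness of the functionals

**Theorem 7.** *Let $P\in\mathcal P_\nu$ and $P(f=\|f\|_\infty)<\alpha<1$.*

*(a) If $k\in\mathcal K_q$ and $\nu>q+\varphi$, the S-functional exists and is unique. In particular, the MVE is unique when $\nu>\varphi$.*

*(b) If $\nu>1+\varphi$, there is exactly one ellipsoid $\{Q\le1\}$ of probability $\alpha$ on which $P$ has conditional mean $\mu$ and conditional covariance proportional to $\Sigma$. In particular, the MCD functional is unique.*

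**Proof.** We begin with an observation. Small balls near the mode show that $F_\lambda$ is unbounded for $\lambda>1$, and that

$$
\sup F_1=\log\Big\{\|f\|_\infty\int k(|x|^2)dx\Big\}.
$$

This supremum is attained only if $f=\|f\|_\infty$ almost everywhere on $\{Q<1\}$. So if $\lambda>0$ and a maximizer of $F_\lambda$ has $P(Q<1)\ge\alpha$, then $\lambda<1$. By Theorem 5(c), it is the only maximizer.

(a) Let

$$
\Psi(v)=\max\{\log L(\mu,\Sigma):\tfrac12\log\det\Sigma=v\}.
$$

The maximum is attained by (3). The function $\Psi$ is nondecreasing, has limits $-\infty$ and $0$, and is concave by Theorem 5(a). It thus takes the value $\log\alpha$ at a single point $v_\alpha$, where it has a supergradient $\lambda>0$. The solutions of the S-problem are the maximizers that define $\Psi(v_\alpha)$. All of them maximize $F_\lambda$, and the observation applies.

(b) Cator and Lopuhaä (2012, Theorems 3.1 and 3.2) prove that, at a distribution with a density, an MCD functional exists and each one comes from an ellipsoid of the stated kind. Take $k(s)=(1-s)_+$. Such an ellipsoid is a stationary point of $F_\lambda$ for some $\lambda>0$. By Theorem 5(b) and the observation, it is the only maximizer of $L$ among ellipsoids of its volume.

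Suppose there are two such ellipsoids. Write them as $\{Q_i\le r_i\}$, where the matrices of $Q_1$ and $Q_2$ have determinant one. Their volumes differ, say $r_1<r_2$. Optimality of each gives

$$
\int(r_1-Q_1)_+dP\ge\int(r_1-Q_2)_+dP,\qquad \int(r_2-Q_1)_+dP\le\int(r_2-Q_2)_+dP .
$$

Subtracting,

$$
\int_{r_1}^{r_2}P(Q_1\le r)\,dr\le\int_{r_1}^{r_2}P(Q_2\le r)\,dr .
$$

But the support of $P$ is convex, so $P(Q_1\le r)>\alpha\ge P(Q_2\le r)$ for $r_1<r<r_2$. This is a contradiction. ∎

Part (b) says that the population version of the concentration step of Rousseeuw and Van Driessen (1999) has a single fixed point. It also supplies the uniqueness hypothesis under which Cator and Lopuhaä (2012, Theorem 4.2) prove strong consistency of the MCD estimator.

**Theorem 8.** *Let $0<\tau\le1$, and assume one of the following.*

*(i) $P\in\mathcal P_\nu$, $k\in\mathcal K_q$ is Lipschitz on $[0,\infty)$, and $\nu>q+\varphi$.*

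*(ii) $P\in\mathcal P_1$ is centrally symmetric and $k(s)=e^{-\tau s/2}$.*

*Then the DPD objective (2) has exactly one stationary point $\theta^*$, and it is the global maximizer.*

**Proof.** The function $L$ is differentiable by dominated convergence. Conclusions (b) and (c) of Theorem 5 hold in both cases; for (ii) see Appendix C.

The function $H$ is positive somewhere, because $b<1$. On $\{L\ge b\}$ the eigenvalues of $\Sigma$ are bounded below, by (3). Hence the positive superlevel sets of $H$ are compact, and a maximizer exists.

At a stationary point of $H$, differentiation along dilations of $\Sigma$ gives $L\ge b$. The point is then stationary for $F_\lambda$, with

$$
\lambda=\tau(1-b/L)\in[0,1), \tag{9}
$$

and so it maximizes $F_\lambda$. If $\lambda=0$, we would have $b=L=\sup L=1$. Thus $\lambda>0$.

Take two stationary points, with values $L_i$, $\lambda_i$ and $v_i=\frac12\log\det\Sigma_i$, where $v_1\le v_2$. Their optimality gives

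$$
\lambda_2(v_2-v_1)\le\log L_2-\log L_1\le\lambda_1(v_2-v_1).
$$

If $v_1<v_2$, then $L_1<L_2$ and $\lambda_1\ge\lambda_2$, contrary to (9). Hence $v_1=v_2$, $L_1=L_2$ and $\lambda_1=\lambda_2$. The two points coincide by conclusion (c). ∎

## 4. Restricted estimators and Rao-type tests

In this section $k(s)=(1-s)_+^q$ with $q>2$, so that $k$ is twice continuously differentiable. Write $\theta=(\mu,\operatorname{vech}\Sigma)$. Let $H_n$ be (2) computed at the empirical distribution, and put

$$
\psi(y,\theta)=\nabla_\theta\big[(\det\Sigma)^{-\tau/2}\{k(Q(y))-b\}\big],\qquad J=-\nabla^2H(\theta^*),\qquad K=\int\psi\psi^T(y,\theta^*)\,dP(y).
$$

We test the composite hypothesis $H_0:g(\theta^*)=0_r$. Here $g$ is continuously differentiable and $G=\partial g^T/\partial\theta$ has rank $r$. Let $\tilde\theta_n$ maximize $H_n$ subject to $g=0_r$. Denote by $J_n$ and $K_n$ the empirical versions of $J$ and $K$. The Rao-type statistic, with all terms evaluated at $\tilde\theta_n$, is

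$$
R_n=n\,\nabla H_n^TJ_n^{-1}G\,\big(G^TJ_n^{-1}K_nJ_n^{-1}G\big)^{-1}G^TJ_n^{-1}\nabla H_n .
$$

It has the form that Felipe et al. (2023) propose for composite hypotheses, with empirical matrices in place of those computed under the working model. The asymptotic argument is classical (see Heritier and Ronchetti, 1994). The contribution here is to verify its identifiability and nonsingularity conditions.

**Theorem 9.** *Let $P\in\mathcal P_\nu$ with $\nu>q+\varphi$, and let $0<\tau\le1$. Then $J$ and $K$ are positive definite. Under $H_0$,*

$$
\sqrt n(\tilde\theta_n-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^nP^*\psi(Y_i,\theta^*)+o_P(1),\qquad P^*=J^{-1}-J^{-1}G(G^TJ^{-1}G)^{-1}G^TJ^{-1},
$$

*where the influence function $P^*\psi(\cdot,\theta^*)$ is bounded. Moreover,*

$$
\sqrt n(\tilde\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,P^*KP^*),\qquad R_n\xrightarrow{d}\chi^2_r .
$$

**Proof.** Standardize so that $\theta^*=(0,I)$, and take $\lambda\in(0,1)$ from (9).

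We first treat $J$. Replacing $f$ by $U_j^{-N}$ gives objectives that converge to $L$ locally in $C^2$, since derivatives can be placed on $k$. For fixed $j$, replacing $k$ by $(1+1/i-s)^q1_{[0,1)}$ also gives local $C^2$ convergence as $i\to\infty$, since derivatives can be placed on $U_j^{-N}$. A diagonal sequence of regular pairs therefore converges to $L$ uniformly and locally in $C^2$.

The maximizing locations of these pairs at $\Sigma=I$ tend to $0$. Their matrices $\Lambda$ tend to $\lambda I$, and $w(0)\ge q$. Propositions 3 and 4 give, in the limit,

$$
\mathcal L''(0)\le-c_0\lambda(1-\lambda)|A|^2,\qquad\text{and}\qquad \mathcal L''(0)\le-q(1-\lambda)^2|l|^2\ \text{ if }A=0 .
$$

Along the same curves, $\log H=\log(e^{\mathcal L(t)}-b)-\tau t\operatorname{tr}A$. The map $u\mapsto\log(e^u-b)$ is concave with positive derivative, so $J\succ0$.

If $K$ is singular, there is $(l,A)\ne0$ such that

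$$
-2k'(|y|^2)(Ay+l)\cdot y-\tau\{k(|y|^2)-b\}\operatorname{tr}A=0
$$

on the support of $P$. The origin is a weighted mean of $P$, so it is interior to the support. Setting $y=0$ gives $\operatorname{tr}A=0$. Then $(Ay+l)\cdot y$ vanishes near $0$, a contradiction.

Ellipsoids form a Vapnik–Chervonenkis class, so the empirical version of $L$ converges uniformly to $L$ almost surely. Under $H_0$ we have $H_n(\tilde\theta_n)\ge H_n(\theta^*)\to H(\theta^*)>0$. By (3), the restricted maximizers eventually exist and lie in a fixed compact set. Theorem 8 then gives $\tilde\theta_n\to\theta^*$. Taylor expansion yields

$$
\nabla H_n(\tilde\theta_n)=\nabla H_n(\theta^*)-\{J+o_P(1)\}(\tilde\theta_n-\theta^*),\qquad \{G+o_P(1)\}^T(\tilde\theta_n-\theta^*)=0 .
$$

By the Lagrange conditions, $\nabla H_n(\tilde\theta_n)$ lies in the range of $G(\tilde\theta_n)$. Solving these linear equations gives the stated expansion. It also gives

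$$
\sqrt n\,G^TJ^{-1}\nabla H_n(\tilde\theta_n)=\sqrt n\,G^TJ^{-1}\nabla H_n(\theta^*)+o_P(1).
$$

Both limits follow from the central limit theorem. ∎

## 5. Examples

**Example 10** (Skew-$t$ and Pareto distributions). Let $Y=\mu_0+Z/R$. Here $Z$ has a log-concave density $f_0$ that is positive at the origin, and $R>0$ is independent of $Z$ with $\nu R^2\sim\chi^2_\nu$. A skew-normal $Z$ gives the skew-$t$ family of Azzalini and Capitanio (2003). The density of $Y-\mu_0$ is proportional to

$$
\int_0^\infty r^{N-1}f_0(ry)\,e^{-\nu r^2/2}\,dr .
$$

By the theorem of Ball (1988), $z\mapsto\{\int_0^\infty r^{N-1}F(rz)dr\}^{-1/N}$ is convex for every integrable log-concave $F$ with $F(0)>0$. Taking $z=(y,1)$ shows that the law of $Y$ is in $\mathcal P_\nu$. The same class contains the Pareto density proportional to $(1+y_1+\dots+y_m)^{-(m+\nu)}$ on the positive orthant, and all truncations of these laws to convex sets.

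Thus, in any dimension and for any skewness, the MVE of a skew-$t$ law is unique with two degrees of freedom. The MCD is unique with three, and the biweight S-functional with five.

**Example 11** (The exponent cannot be less than $m$). Let $0<N<m$, and let $f$ be proportional to $\max(\epsilon,|y|-1)^{-N}$ on $\{|y|\le R\}$. Then $f^{-1/N}$ is convex. For $k=1_{[0,1)}$ we have $M(r^2I)=P(|Y|\le r)$.

The derivative of $\log M(r^2I)$ with respect to $\log r$ is $O(\epsilon^N)$ at $r=2$. For fixed $\epsilon$, it approaches $m-N$ as $r$ grows with $r<R$. So Theorem 5(a) fails for small $\epsilon$ and large $R$. For this kernel, the critical exponent for concavity lies in $[m,m+\varphi]$ in every dimension.

## 6. Conclusions

The MVE, the MCD, the S-functionals and the DPD functionals with the kernels above are uniquely defined over a class of distributions that allows both skewness and polynomial tails. The tail condition does not depend on the dimension. For the smooth DPD fits, this identifies the parameter that a Rao-type statistic tests and justifies its chi-square calibration.

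Two questions remain open. We do not know whether the concavity theorem holds for $0<\nu-q<\varphi$. Also, our result for the Gaussian kernel needs central symmetry, since that kernel corresponds to $q=\infty$.

## 7. Appendix

The following results are used in the proofs.

1. Let $N'>m$, and let $\Phi\ge0$ on $\mathbb R^m\times\mathbb R^m$ have $\Phi^{-1/N'}$ convex. Then $\{\int\Phi(y,\mu)dy\}^{-1/(N'-m)}$ is convex in $\mu$. Likewise, marginals of log-concave functions are log-concave (Borell, 1975; Brascamp and Lieb, 1976). Suppose also that $\Phi(\cdot,0)$ and $\Phi(\cdot,\pm l)$ have bounded supports and the same positive finite integral. Then there is $z$ with $\Phi(y\pm z,\pm l)=\Phi(y,0)$ for almost every $y$ (Dubuc, 1977; see also Balogh and Kristály, 2018).

2. Consider a quadratic functional on $H^1(B;\mathbb R^j)$ that is invariant under addition of constants. Suppose its quadratic part is the integral of a smooth, pointwise definite form in the gradient, and its linear part has smooth densities on $B$ and $\partial B$. Then it has an extremizer that is smooth on the closed ball. This follows from the Lax–Milgram lemma and elliptic regularity (McLean, 2000, Chapter 4).

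3. For $a_1,a_2>0$, we have $(x_1+x_2)^2/(a_1+a_2)\le x_1^2/a_1+x_2^2/a_2$.

4. For a regular pair, direct differentiation shows that $w$ is nondecreasing in $|x|$, that $\nabla W=wx$, and that

$$
\nabla^2V\succ-\frac{\nabla V\nabla V^T}{N},\qquad \nabla^2W\succeq wI+\frac{\nabla W\nabla W^T}{q}.
$$

### 7.1. Appendix A (Proof of Proposition 2)

We use a Bochner identity with a weight that vanishes on the boundary, in the spirit of the Steklov estimate of Xia and Xiong (2024). For even log-concave $f$ and odd $h$, part (b) is due to Cordero-Erausquin and Rotem (2023).

Concavity gives $\chi(t)\le\chi(s)\{1-w(t-s)/(2q)\}$ for $t\ge s$. Integrating the $q$th power,

$$
\rho w\le\frac q{q+1},\qquad\text{that is,}\qquad \frac1w-\rho\ge\frac\rho q. \tag{10}
$$

(a) Put $D=\operatorname{div}_fX$ and $X_r=X\cdot x$. By (4), the hypothesis means that $D=w(X_r-h)$ in $B$ and $X_r=h$ on $\partial B$. We have the identities

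$$
\operatorname{div}_f\{DX-(\nabla X)X\}=D^2-\operatorname{tr}\big((\nabla X)^2\big)-X^T\nabla^2V\,X,
$$

$$
x\cdot(\nabla X)X=X\cdot\nabla X_r-|X|^2 .
$$

Apply the second formula in (4), and then the hypothesis with $\psi=X_r$:

$$
\begin{aligned}
E\big[\rho\{D^2-\operatorname{tr}((\nabla X)^2)-X^T\nabla^2V\,X\}\big]
&=E[DX_r]-\int hX_r\,d\sigma+E|X|^2\\
&=\int\{(X_r-h)^2-h^2\}\,d\sigma+E|X|^2 .
\end{aligned}
$$

Since $\int(X_r-h)^2d\sigma=E[D^2/w]$, inequality (10) and Result 4 give

$$
\int h^2d\sigma\ge E|X|^2+E\left[\rho\left\{\operatorname{tr}\big((\nabla X)^2\big)-\frac{(\nabla V\cdot X)^2}{N}+\frac{D^2}{q}\right\}\right].
$$

Now $\nabla V\cdot X=\operatorname{div}X-D$ and $N=(m+\beta)+q$, so Result 3 proves (a).

(b) By Result 2, there is a smooth gradient field $X$ that satisfies the hypothesis of (a). For it, $\operatorname{tr}((\nabla X)^2)\ge(\operatorname{div}X)^2/m$. Hence

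$$
E|X|^2\le\int h^2d\sigma=E[X\cdot\nabla h],
$$

and the Cauchy–Schwarz inequality gives (b).

(c) Let $\kappa(s)=\frac12\int_s^1k$. Then $\kappa\kappa''/\kappa'^2=\rho w$, so $\kappa^{1/(q+1)}$ is concave by (10). For $r<1$, the pair $(\kappa(r^2s),f(rx))$ is thus regular, with exponent $q+1\le\nu$. Apply (b) to this pair, drop the boundary term and rescale. Since $-2\kappa'=k$,

$$
\inf_a\int_{rB}(h-a)^2kf\,dx\le\int_{rB}|\nabla h|^2\kappa f\,dx .
$$

Letting $r\to1$ proves (c). ∎

### 7.2. Appendix B (Proof of Proposition 3)

Let $\xi=Ax+l$ and $c=\int\xi\cdot x\,d\sigma=\operatorname{tr}(A\Lambda)$. By Result 2, there is a smooth field $\zeta=\nabla u$ such that, for all smooth $\psi$,

$$
E[\zeta\cdot\nabla\psi]=\int\psi\,\xi\cdot x\,d\sigma-cE\psi. \tag{11}
$$

With $\eta=\xi-\zeta$, this says that $\operatorname{div}_f\zeta+\nabla W\cdot\eta=c$ in $B$ and $\eta\cdot x=0$ on $\partial B$. The flow $\gamma_t$ of $-\eta$ therefore maps $B$ onto itself. Put $y_t=e^{tA}\gamma_t+tl$. At $t=0$, its velocity is $\zeta$ and its acceleration is

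$$
a=A^2x-2A\eta+(\nabla\eta)\eta .
$$

A change of variables gives $\mathcal L(t)=\log\int_Be^{\ell_t}dx$, where

$$
\ell_t=-W(\gamma_t)-V(y_t)+\log\det\nabla y_t .
$$

The first derivative of $\ell_t$ at $0$ is the constant $c$. Hence $\mathcal L''(0)$ is the expectation of the second derivative, which is

$$
\operatorname{div}_fa-\nabla W\cdot(\nabla\eta)\eta-\eta^T\nabla^2W\,\eta-\zeta^T\nabla^2V\,\zeta-|\nabla\zeta|^2 .
$$

Differentiating $\eta\cdot x=0$ along $\eta$ gives $x\cdot(\nabla\eta)\eta=-|\eta|^2\le0$ on $\partial B$. Using (4) and $\int x\,d\sigma=0$, we obtain

$$
\mathcal L''(0)\le\int(2Ax\cdot\zeta-|Ax|^2)\,d\sigma-E\big[|\nabla\zeta|^2+\zeta^T\nabla^2V\,\zeta+\eta^T\nabla^2W\,\eta\big]. \tag{12}
$$

Since $\nabla V\cdot\zeta=(\operatorname{div}\zeta-c)+\nabla W\cdot\eta$, Results 3 and 4 turn (12) into

$$
\mathcal L''(0)\le\mathcal J(\zeta)-\operatorname{tr}(A\Lambda A)-w(0)E|\eta|^2 ,
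$$

with strict inequality unless $\zeta\equiv0$. This proves the first assertion.

If $A=0$ and $l\neq0$, then $\mathcal J\le0$, and $\zeta\not\equiv0$ because $\zeta\cdot x=l\cdot x$ on $\partial B$. Linear functions in (11) give $E\eta=(I-\Lambda)l$. The second assertion follows. ∎

### 7.3. Appendix C (The Gaussian kernel in Theorem 8)

Take the centre of symmetry to be $0$, so that $f=U^{-(m+1)}$ with $U$ even. First let $(k,f)$ be regular. For $v>0$, define

$$
\mathcal G(t,v)=v^m\int k(|e^{-tA}x|^2)\,e^{-vU(x)}dx .
$$

We claim that $\mathcal G$ is log-concave. (For related results on marginals, see Cordero-Erausquin and Eskenazis, 2025.) After replacing $U$ by $v_0U(e^{t_0A}\,\cdot)$, it suffices to show that $\log\mathcal G(t,1+\omega t)$ has nonpositive second derivative at $0$, for all $A$ and all real $\omega$.

Put $\Phi_t=(1+\omega t)e^{tA}$ and $V_t(y)=(1+\omega t)\,U\{y/(1+\omega t)\}$. The function $V_t(y)$ is jointly convex in $(t,y)$, and

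$$
\mathcal G(t,1+\omega t)=\int k(|\Phi_t^{-1}y|^2)\,e^{-V_t(y)}dy .
$$

At $t=0$, the derivatives of $\Phi_t$ are $\tilde A=A+\omega I$ and $\tilde A^2-\omega^2I$.

Repeat Appendix B for the density $e^{-U}$, with $\xi=\tilde Ax$ and $y_t=\Phi_t\gamma_t$. Choose $\zeta=\nabla u$ so that $\eta\cdot x=0$ on $\partial B$ and $\operatorname{div}_f\zeta+\nabla W\cdot\eta-\partial_tV_t|_{t=0}$ is constant. The data of this Neumann problem are even, so $\zeta$ is odd. The term $\zeta^T\nabla^2V\zeta$ becomes the joint Hessian of $V_t(y)$ in the direction $(1,\zeta)$, which is nonnegative. The extra acceleration contributes $-\omega^2\operatorname{tr}\Lambda\le0$. As in (12), the second derivative is at most

$$
\int(2\tilde Ax\cdot\zeta-|\tilde Ax|^2)\,d\sigma-E|\nabla\zeta|^2\le\int|\zeta|^2d\sigma-E|\nabla\zeta|^2\le0,
$$

by Proposition 2(b). This proves the claim.

Since $m!\,L(0,e^{2tA})=\int_0^\infty\mathcal G(t,v)\,dv$, Result 1 shows that $\log L(0,\cdot)$ is geodesically concave. No condition on $q$ was needed, because $e^{-U}$ belongs to every class $\mathcal P_\nu$. The approximations $U_j$ of Step 2 are even, and the Gaussian kernel is a bounded pointwise limit of rescaled regular kernels. So the concavity holds in case (ii).

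Next, $L(\mu,\Sigma)$ is the integral over $0<u<\|f\|_\infty$ of $\int_{\{f>u\}}e^{-\tau Q/2}dy$. As functions of $\mu$, these terms are even, log-concave and analytic, and they vanish at infinity. Their radial derivatives are therefore negative for $\mu\ne0$. Thus $0$ is the only stationary location, it is the maximizing one, and conclusion (b) of Theorem 5 follows.

For $0<\lambda<1$, a maximizer of $F_\lambda$ exists by (3). If there were two, $F_\lambda(0,\cdot)$ would be constant on the geodesic segment between them. By analyticity it would be constant on the whole geodesic, contrary to (3). This proves conclusion (c). ∎

## References

Ammari, B. (2026). Sharp Gaussian Brunn–Minkowski inequalities. arXiv:2611.22749.

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *J. R. Stat. Soc. B* 65.

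Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88.

Balogh, Z. M. and Kristály, A. (2018). Equality in Borell–Brascamp–Lieb inequalities on curved spaces. *Adv. Math.* 339.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85.

Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Butler, R. W., Davies, P. L. and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. *Ann. Statist.* 21.

Cator, E. A. and Lopuhaä, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* 18.

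Cordero-Erausquin, D. and Eskenazis, A. (2025). Concavity principles for weighted marginals. Preprint.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Ann. Probab.* 51.

Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* 15.

Dubuc, S. (1977). Critères de convexité et inégalités intégrales. *Ann. Inst. Fourier* 27.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Stat. Surv.* 9.

Felipe, A., Jaenada, M., Miranda, P. and Pardo, L. (2023). Restricted distance-type Gaussian estimators based on density power divergence and their applications in hypothesis testing. arXiv:2301.13519.

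Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89.

Johnson, O. and Vignat, C. (2007). Some results concerning maximum Rényi entropy distributions. *Ann. Inst. H. Poincaré Probab. Statist.* 43.

Lopuhaä, H. P. (1989). On the relation between S-estimators and M-estimators of multivariate location and covariance. *Ann. Statist.* 17.

McLean, W. (2000). *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press.

Nayar, P. and Tkocz, T. (2013). A note on a Brunn–Minkowski inequality for the Gaussian measure. *Proc. Amer. Math. Soc.* 141.

Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B. Reidel.

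Rousseeuw, P. J. and Van Driessen, K. (1999). A fast algorithm for the minimum covariance determinant estimator. *Technometrics* 41.

Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* 28.

Xia, C. and Xiong, C. (2024). Escobar's conjecture on a sharp lower bound for the first nonzero Steklov eigenvalue. *Peking Math. J.* 7.
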